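# Causal Survival Learning Without Treatment Dates

Claude

*Autonomous unpublished manuscript*

## Abstract

When treatment starts at a random time, comparing ever-treated with never-treated patients produces immortal time bias, and the standard corrections require the treatment dates. We show when the dates can be dispensed with in the staggered-adoption Cox model of Meng and Bojinov, assuming bounded rates and no treatment at entry. Suppose the data contain baseline covariates, follow-up times and, for each patient who dies, only whether treatment had begun. The heterogeneous hazard ratio is then identified if and only if the treated share of the risk set is not a product of a function of time and a function of the covariates. Outside this exception, Hölder log relative risks are learned at the minimax rate that would hold with dates, provided the treated share has a given modulus of continuity, however weak. The exception disappears if status is also recorded at censoring times that are unrelated to treatment and reach some treated patients. For a linear log hazard ratio, we give a double machine learning estimator that is root-$n$ normal in these identified cases when the observable hazards are learned faster than $n^{-1/4}$. It is efficient if the adoption rate is bounded away from zero, and its variance shows exactly what the missing dates cost.

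## 1 Introduction

The Stanford Heart Transplant program taught medical statistics that it matters when a patient is treated. A recipient must survive the wait for a donor, so recipients outlive non-recipients even if the operation does nothing (Gail 1972). The remedy for this immortal time bias is to count each patient as untreated until the date of surgery (Mantel and Byar 1974). Meng and Bojinov (2025) ground that remedy in staggered adoption designs (Athey and Imbens 2022) and propose a learner, TV-CSL, for effects that vary with covariates. In their analysis of the Stanford data, the transplant coefficient moves from $-1.504$ to $0.117$ once the dates are used.

Often, however, the dates are unavailable. A registry may say that a patient was treated without saying when. The naive analysis is then biased toward benefit (Beyersmann et al. 2008), and the partial likelihood cannot be computed. Analysts commonly discard early deaths instead (Park et al. 2012), which leaves immortal time in the data whenever treatment can start after the cutoff.

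This paper shows that the model used to justify the dated analysis usually makes the dates unnecessary. Weight each death by the inverse of its relative risk. The weighted deaths at any time must then have the covariate distribution of the *unweighted* risk set. Checking this requires treatment status only for those who die, and the requirement is linear in the unknown weights.

We establish three results, all under that model with bounded rates and no treatment at entry.

1. **Identification.** The effect and all counterfactual survival curves are identified except in one explicit degenerate case. In that case the effect is not identified (Theorem 1).
2. **No loss in rate.** When the deaths alone identify the effect, it satisfies an oracle inequality for arbitrary finite libraries of risk functions. Candidates for the treated share are needed only at one fixed resolution. For Hölder classes this gives the minimax rate of the problem with dates (Theorem 2 and Proposition 1).
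3. **Efficient inference.** For a linear effect we derive the efficiency bound, when the adoption rate is bounded away from zero, and attain it under the usual $n^{-1/4}$ condition. We then compare it with the bound for dated data (Theorems 3 and 4).

### Literature Review

TV-CSL and its revision (Meng and Bojinov 2026) use the treatment status of each risk set. Recent nonparametric methods also use observed treatment times (Martinussen, Knudsen, and Rytgaard 2026). Goggins, Finkelstein, and Zaslavsky (1999) allow the change time of a covariate to be interval censored.

The closest earlier work concerns carcinogenicity experiments, where a tumor is seen only at death. Sacrificing animals at scheduled times gives identification (McKnight and Crowley 1984; Dewanji and Kalbfleisch 1986), and parametric rates reduce the need for sacrifices (Lindsey and Ryan 1993). Our use of censored patients is their sacrifice argument. To our knowledge, the identification criterion without sacrifices or an onset model, the equality of rates, and the efficiency bound are new.

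Several ingredients come from elsewhere. Averaging inverse relative risks over cases is the attributable-risk formula of Miettinen (1974) and Bruzzi et al. (1985). Solving for weights that depend on variables seen only in selected units is a device from nonignorable nonresponse (Chang and Kott 2008; d'Haultfœuille 2010). The trend-in-trend design also exploits differing exposure trends, but observes them (Ji et al. 2017). Our first estimator adapts adversarial moment estimation (Dikkala et al. 2020), and our second uses cross-fitting (Chernozhukov et al. 2018).

Section 2 sets up the problem and Section 3 settles identification. Sections 4 and 5 treat nonparametric and linear effects. Section 6 compares analyses with and without dates, and Section 7 concludes. Proofs follow the references.

## 2 Problem Set Up

### Notation and data

Units are independent and identically distributed, and are followed on $[0,1]$. Each has covariates $X$, an adoption date $A\in(0,\infty]$ and potential event times $T(a)$. Its treatment status is $W(t)=1(A<t)$. The first assumption collects the causal model of Meng and Bojinov (2025).

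**Assumption 1 (Causal Cox Model):** $T=T(A)$, and $A\perp\!\!\!\perp T(a)\mid X$. Given $X=x$, the hazard of $T(a)$ is $h_0(t,x)$ for $t\le a$ and $h_1(t,x)$ for $t>a$, where

$$h_w(t,x)=\lambda(t)e^{\eta_w(x)},\qquad \int_0^1\lambda(t)\,dt=1. \tag{1}$$

The target is the heterogeneous log hazard ratio $\tau=\eta_1-\eta_0$. We write $\alpha_w=e^{-\eta_w}$ for the inverse relative risks.

**Assumption 2 (Censoring):** There are two censoring times $C$ and $C'$, and $T,C,C'$ are independent given $(A,X)$. The conditional hazard of $C$ is $c(t,X)$, and that of $C'$ is $\kappa(t,A\wedge t,X)$.

We call $C$ *neutral censoring*, since it does not depend on treatment. We call $C'$ *dropout*, and it may depend freely on treatment history. Both hazards are unknown, and either may be zero.

**Assumption 3 (Bounds and Overlap):** Given $X=x$, the date $A$ has a hazard $\gamma(t,x)$. For some $M\ge1$,

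$$M^{-1}\le\lambda,\alpha_0,\alpha_1\le M,\qquad \gamma,c,\kappa\le M,\qquad \int_0^1\gamma(t,x)\,dt\ge M^{-1}.$$

We observe $X$, the exit time $U=T\wedge C\wedge C'\wedge1$ and the reason for exit. Death is indicated by $\Delta=1$. The status $D=W(U)$ is observed at death and at neutral censoring. No status is observed for dropouts or for units still at risk at time 1. **The date $A$ is never observed.**

### The observable hazards

Let $Y(t)=1(U\ge t)$, and define

$$R(t,x)=P(U\ge t\mid X=x),\qquad \pi(t,x)=P(W(t)=1\mid U\ge t,X=x).$$

We call $\pi$ the *treated share*. There are five observable types of exit: untreated and treated death, untreated and treated neutral censoring, and dropout. Let $N_0,\dots,N_4$ count them. The first four have cause-specific hazards

$$\mu_0=(1-\pi)h_0,\qquad \mu_1=\pi h_1,\qquad \mu_2=(1-\pi)c,\qquad \mu_3=\pi c, \tag{2}$$

and $\mu_4$ is the average dropout rate in the risk set. The law of the data determines, and is determined by, $P_X$ and $\mu_0,\dots,\mu_4$.

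Throughout, $\|\cdot\|$ is the norm of $L^2(dt\otimes P_X)$. Equalities of functions hold almost everywhere, and $K$ is a constant depending only on $M$ that may change from line to line. The estimators take $M$ as given.

## 3 Identification

### Eliminating the treated share

The partial likelihood needs the dates because its denominators involve $\pi$. Equation 2 implies two relations from which $\pi$ is absent:

$$\alpha_0(x)\mu_0(t,x)+\alpha_1(x)\mu_1(t,x)=\lambda(t), \tag{3}$$

$$\alpha_0\mu_0\mu_3-\alpha_1\mu_1\mu_2=0. \tag{4}$$

Equation 4 is the sacrifice argument: the hazard ratio is the odds ratio of treatment between deaths and neutrally censored units. Equation 3 uses no status other than that of the dead. It says that, for every $x$, the plane spanned by the curves $\mu_0(\cdot,x)$ and $\mu_1(\cdot,x)$ contains $\lambda$. Two distinct such planes meet only in the line through $\lambda$.

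Call the model **degenerate** if $\pi(t,x)=p(t)q(x)$ for some functions $p,q$, and $\mu_3=0$. The product form holds exactly when all the planes coincide, so degeneracy is a property of the observed law.

**Theorem 1 (Identification).** *Suppose Assumptions 1–3 hold.*

*(a) If the model is not degenerate, the law of the data determines $\lambda,\eta_0,\eta_1$ and $\pi$. It therefore determines $\tau$ and $P(T(a)>t\mid X)$ for every $a$ and every $t\le1$.*

*(b) If the model is degenerate, take $q(x)=\pi(1,x)$. For each $0<\epsilon<\operatorname{ess\,inf}q$, another model satisfying Assumptions 1–3, possibly with a larger $M$, has the same observed law and the effect*

$$\tilde\tau(x)=\tau(x)-\log\{1-\epsilon/q(x)\}.$$

Proof: See Appendix B.

Part (b) explains why the dates appear indispensable. Without covariates or neutral censoring, the model is always degenerate, and the data are compatible with every hazard ratio above the true one. Such a study can never establish benefit. A single binary covariate can change this.

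**Corollary 1.** *Suppose Assumptions 1–3 hold.*

*(a) Let adoption be completely randomized, so that $\gamma=\gamma(t)$, and let dropout not depend on adoption. Then $\pi$ has product form if and only if $e^{\eta_0}-e^{\eta_1}$ is constant.*

*(b) Let $\pi$ not have product form. Suppose each treated death is recorded as treated only with an unknown probability $\varsigma(X)$, bounded away from zero, while untreated deaths are recorded correctly. Then $\lambda$, $\eta_0$ and the sign of $\tau(x)$ remain identified.*

Proof: See Appendix B.

In the setting of (a), any prognostic covariate identifies any nonzero constant effect. By (b), survival without treatment can be recovered even when treatment is under-reported.

### Distance from degeneracy

Let $\pi^\circ_x=\pi(\cdot,x)-\int_0^1\pi(t,x)\,dt$. Put $v(x)=\int_0^1(\pi^\circ_x)^2dt$ and $v_c(x)=\int_0^1\{c\pi(1-\pi)\}^2dt$, and define

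$$\sigma^2=1-\sup_{\varphi}\,\mathbb E\,\frac{\langle\pi^\circ_X,\varphi\rangle^2}{v(X)+v_c(X)}, \tag{5}$$

where $\varphi$ ranges over unit vectors of $L^2[0,1]$. Define $\sigma_0$ in the same way with $v_c$ replaced by zero. Lemma 1 shows that $\sigma>0$ exactly when the model is not degenerate, and that $\sigma_0>0$ exactly when $\pi$ is not a product.

## 4 Learning a Nonparametric Effect

One might expect that $\pi$ must be estimated accurately, so that the roughness of the adoption process limits what can be learned about $\tau$. The estimator of this section needs only a crude candidate for $\pi$. It uses treatment status only for the dead.

Let $\mathcal F$ be a finite set of candidates $f=(f_0,f_1)$ for $\alpha=(\alpha_0,\alpha_1)$, with values in $[1/M,M]$. Let $\Pi$ be a finite set of candidates $\rho(t,x)\in[0,1]$ for $\pi$. These may be nets of function classes, or libraries fitted on independent data. For $f,f'\in\mathcal F$ and $\rho\in\Pi$, put

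$$g=(1-\rho)\frac{f_0}{f_0'}+\rho\frac{f_1}{f_1'},\qquad g_{ij}=g(U_i,X_i)-g(U_i,X_j),$$

$$S_n(f,f',\rho)=\frac1{n(n-1)}\sum_{i:\Delta_i=1}\ \sum_{j\ne i:\,U_j\ge U_i}\Big\{f_{D_i}(X_i)\,g_{ij}-\frac{g_{ij}^2}{8M}\Big\}. \tag{6}$$

This measures how well $g$ distinguishes the $f$-weighted deaths from their risk sets. Choose $\hat f$ to minimize $\max_{f',\rho}S_n(f,f',\rho)$, and set $\hat\eta_w=-\log\hat f_w$ and $\hat\tau=\hat\eta_1-\hat\eta_0$.

**Theorem 2 (Oracle Inequality).** *There is a constant $K$, depending only on $M$, with the following property. Suppose Assumptions 1–3 hold, $\sigma_0>0$, and some $\rho\in\Pi$ has $\sup|\rho-\pi|\le\sigma_0/K$. Then for every $n\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\hat\tau-\tau\|\le\frac K{\sigma_0}\left\{\min_{f\in\mathcal F}\|f-\alpha\|+\sqrt{\frac{\log(2|\mathcal F|^2|\Pi|/\delta)}n}\right\}. \tag{7}$$

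*The same bound holds for $\hat\eta_0-\eta_0$ and $\hat\eta_1-\eta_1$ after subtracting one common constant.*

Proof: See Appendix C.

The error of $\rho$ does not appear in Equation 7 and need not tend to zero. The baseline hazard needs no smoothness, and the covariate space is arbitrary.

**Proposition 1 (Dates Do Not Improve the Rate).** *Suppose Assumptions 1–3 hold and $X$ is uniform on $[0,1]^d$.*

*(a) Let $\eta_0,\eta_1$ lie in a given Hölder ball of order $s>0$. Let $\sigma_0$ exceed a given positive constant, and let $\pi$ have any given modulus of continuity in $x$, uniformly in $t$. For suitable $\mathcal F$ and $\Pi$, $\|\hat\tau-\tau\|=O_p(n^{-s/(2s+d)})$ uniformly over these models.*

*(b) Fix such a model and let $\eta_1$ vary over a sufficiently small Hölder ball around its value. The minimax rate on this family is $n^{-s/(2s+d)}$, whether or not the dates are observed.*

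*(c) Some restriction on $\pi$ is necessary. For some $M$ and $\underline\sigma>0$, no estimator without dates is uniformly consistent over models with constant $\eta_0,\eta_1$ and $\sigma_0\ge\underline\sigma$.*

Proof: See Appendix C.

## 5 Double Machine Learning Estimator

We now take the target of TV-CSL, $\tau(x)=\beta^\top z(x)$. Here $z$ is a known bounded vector of functions with $\mathbb E\,zz^\top$ nonsingular. The function $\eta_0$ remains unrestricted, and we use the status of neutrally censored units when there are any.

### The score

Define

$$H=\pi h_0+(1-\pi)h_1,\qquad \omega=\frac c{c+H},$$

$$Q_\omega(u_0,u_1)=\omega(\mu_0u_0^2+\mu_1u_1^2)+(1-\omega)\frac{h_0h_1}H\{(1-\pi)u_0+\pi u_1\}^2 .$$

Call a function *additive* if it has the form $g_1(t)+g_2(x)$. The information matrix $I_\omega$ is defined by

$$b^\top I_\omega b=\min_{g\text{ additive}}\mathbb E\int_0^1R\,Q_\omega(-g,\ b^\top z-g)\,dt. \tag{8}$$

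The minimizer is linear in $b$. We write it as $b^\top g$, where the additive vector $g$ solves the weighted least squares equations

$$\int_0^1R(m_1z-mg)\,dt=0\ \text{ for each }x,\qquad \mathbb E\{R(m_1z-mg)\}=0\ \text{ for each }t, \tag{9}$$

with

$$m=\omega(\mu_0+\mu_1)+(1-\omega)\frac{h_0h_1}H,\qquad m_1=\omega\mu_1+(1-\omega)\pi\frac{h_0h_1}H.$$

Set $u_0=-g$, $u_1=z-g$ and $\ell=(h_0u_0-h_1u_1)/(c+H)$. The score is

$$\psi=\sum_{j=0}^3\int_0^1\phi_j\,(dN_j-Y\mu_j\,dt), \tag{10}$$

$$\phi_0=u_0-\pi\ell,\qquad\phi_1=u_1+(1-\pi)\ell,\qquad\phi_2=-\pi\ell,\qquad\phi_3=(1-\pi)\ell.$$

Without dates, $\pi$ and $\eta_0$ cannot in general be fitted directly. The $\mu_j$, however, are ordinary competing-risks hazards. Algorithm 1 converts estimates of them into everything else. It starts from a convex program based on Equations 3 and 4, with loss

$$\mathcal L_x(f,l)=\int_0^1\big\{(f_0\hat\mu_0+f_1\hat\mu_1-l)^2+(f_0\hat\mu_0\hat\mu_3-f_1\hat\mu_1\hat\mu_2)^2\big\}\,dt,\qquad f\in[1/M,M]^2 .$$

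> **Algorithm 1** Cox Regression Without Treatment Dates
>
> **Input:** The sample, split into three equal folds.
>
> **Fold One:** Fit $\hat\mu_0,\dots,\hat\mu_4$ with any learner, and truncate them to $[0,M^2]$.
>
> **Fold Two:** Let $\mathbb P'$ average over the covariates in this fold.
> 1. Let $\hat\lambda$ minimize $\mathbb P'\min_f\mathcal L_X(f,l)$ over functions $l(t)\in[1/M,M]$ with integral one. For every $x$, let $\hat\alpha(x)$ minimize $\mathcal L_x(\cdot,\hat\lambda)$.
> 2. Regress $\log(\hat\alpha_0/\hat\alpha_1)$ on $z$ by least squares to obtain $\tilde\beta$.
> 3. Set $\hat h_w=\hat\lambda e^{w\tilde\beta^\top z}/\hat\alpha_0$, $\hat\pi=\min(1,\hat\mu_1/\hat h_1)$, $\hat c=\hat\mu_2+\hat\mu_3$ and $\hat R=\exp(-\int_0^t\sum_j\hat\mu_j)$. Compute hazards $\check\mu_j$ from $(\hat h_0,\hat h_1,\hat\pi,\hat c)$ by Equation 2.
> 4. Solve Equation 9 with the fits of step 3 and with $\mathbb P'$ in place of $\mathbb E$. Its first part defines $\hat g_2(x)$ for every $x$. Form $\hat\psi$ by Equation 10, using the $\check\mu_j$.
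>
> **Fold Three:** With $\mathbb P''$ the average over this fold, compute $\hat I=\mathbb P''\hat\psi\hat\psi^\top$ and $\tilde\beta+\hat I^{-1}\mathbb P''\hat\psi$.
>
> **Output:** The average $\hat\beta$ of this estimate over the three cyclic rotations of the folds.

### Theoretical justification

**Theorem 3 (Efficient Estimation).** *Suppose Assumptions 1–3 hold, $\tau=\beta^\top z$, and the model is not degenerate. Suppose $\max_j\|\hat\mu_j-\mu_j\|=O_p(r_n)$, where $n^{-1/2}\le r_n\to0$. Then $I_\omega$ is nonsingular, $\hat I\to I_\omega$ in probability, and*

$$\hat\beta-\beta=I_\omega^{-1}\frac1n\sum_{i=1}^n\psi_i+O_p(r_n^2).$$

*If $r_n=o(n^{-1/4})$, then $\sqrt n(\hat\beta-\beta)\rightsquigarrow N(0,I_\omega^{-1})$. If $\inf\gamma>0$, then $I_\omega^{-1}$ is the semiparametric efficiency bound for data without dates.*

Proof: See Appendix D.

## 6 Comparison With Dated Analyses

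Let $I_1$ and $I_0$ be given by Equation 8 with $\omega$ replaced by 1 and by 0. The matrix $I_1$ is the familiar information of a partly linear Cox model (compare Sasieni 1992).

**Theorem 4 (The Value of Dates).** *Suppose Assumptions 1–3 hold, $\tau=\beta^\top z$, and the model is not degenerate.*

*(a) No regular estimator that uses the dates has asymptotic variance below $I_1^{-1}$. With $\underline\omega=\operatorname{ess\,inf}\omega$,*

$$\underline\omega\,I_1+(1-\underline\omega)I_0\ \preceq\ I_\omega\ \preceq\ I_1 .$$

*(b) If $\beta=0$, then*

$$I_1=I_0+J,\qquad I_\omega=I_0+\mathbb E\int_0^1\omega Rh_0\,\pi(1-\pi)zz^\top dt,$$

*where $J=\mathbb E\int_0^1Rh_0\,\pi(1-\pi)zz^\top dt$.*

Proof: See Appendix D.

Part (a) matters most for rare outcomes. If $c\ge9\max(h_0,h_1)$ everywhere, then $\underline\omega\ge0.9$, and losing every date inflates asymptotic standard errors by less than 5.5%. The factor $\omega$ is analogous to the relative efficiency of nested case-control sampling (Goldstein and Langholz 1992).

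Part (b) splits the information in two. The term $J$ compares treated and untreated units with the same time and covariates. The term $I_0$ compares trends across covariate values and needs no dates. At $\beta=0$, the revised TV-CSL has asymptotic variance $J^{-1}$ (Meng and Bojinov 2026, Proposition 4), so it uses only the first term.

Algorithm 1 can therefore be more precise without dates than TV-CSL is with them. Let $X$ be uniform on $\{1,2\}$, with $z=1$, $h_0=h_1=1$, no censoring, and $\gamma(t,x)=\epsilon+\epsilon^{-1}1(t>x/3)$. The two treated shares agree on $[0,1/3]$ and then separate, so the model is not degenerate. As $\epsilon\to0$, $\pi$ tends to $1(t>x/3)$, which is not additive. Hence $J\to0$ while $I_0$ has a positive limit, and the variance ratio is unbounded.

## 7 Conclusion

In the staggered-adoption Cox model with bounded rates and no treatment at entry, treatment status at death is enough to remove immortal time bias unless the treated share has product form. Under the conditions of Sections 4 and 5, the dates improve constants but not rates, and Equation 8 gives the constant for a linear effect.

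### Limitations and Future Work

Identification from deaths alone uses proportional hazards as an identifying restriction, so it depends on that assumption more heavily than a dated analysis does. It also inherits invariance to treatment history, which postoperative risk or unmeasured frailty can violate (Knudsen et al. 2025). Neutrality is a substantive assumption as well. Administrative censoring need not be neutral when treatment practice changes with the entry date.

Precision deteriorates near degeneracy. This includes small effects under complete randomization with no censoring, and confidence sets that remain valid there would be useful. The estimator of Section 4 searches over finite libraries and can be expensive to compute. We have not studied the numerical performance of either estimator.

## Appendix A: Key Lemmas

Let $R_w(t,x)=P(U\ge t,W(t)=w\mid X=x)$. Let $\kappa_w(t,x)$ be the average dropout rate among these units, and put $k_w=h_w+\kappa_w$. Then

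$$\partial_tR_0=-(\gamma+k_0+c)R_0,\qquad\partial_tR_1=\gamma R_0-(k_1+c)R_1,$$

and therefore

$$\partial_t\pi=(1-\pi)\{\gamma+\pi(k_0-k_1)\},\qquad\pi(0,x)=0. \tag{11}$$

Bounded rates give $R\ge R_0\ge1/K$ and $\pi(1,x)\ge R_1(1,x)\ge1/K$, the latter because $\int\gamma\ge1/M$. Since $\pi$ starts at zero and is $K$-Lipschitz in $t$, it follows that $v(x)\ge1/K$.

**Lemma 1 (Stability).** *We have $\sigma=0$ if and only if the model is degenerate, and $\sigma_0=0$ if and only if $\pi$ is a product. For square-integrable $\xi_0(x),\xi_1(x),\zeta(t)$, put $\bar\zeta=\int_0^1\zeta$ and*

$$\mathcal E^2=\|(1-\pi)\xi_0+\pi\xi_1-\zeta\|^2+\mathbb E\{v_c(\xi_1-\xi_0)^2\}.$$

*If $\sigma>0$, then*

$$\|\xi_0-\bar\zeta\|+\|\xi_1-\bar\zeta\|+\|\zeta-\bar\zeta\|\le K\mathcal E/\sigma.$$

*The inequality also holds with $(v_c,\sigma)$ replaced by $(0,\sigma_0)$. It holds for any covariate distribution, with $\sigma$ computed under that distribution.*

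**Proof:** The supremum in Equation 5 is the top eigenvalue of the positive operator $\mathbb E\{\pi_X^\circ\otimes\pi_X^\circ/(v+v_c)\}$. Its trace is $\mathbb E\{v/(v+v_c)\}\le1$. So the eigenvalue is one exactly when $v_c=0$ and the operator has rank one. Since $\pi<1$, the first condition means $\mu_3=0$. The second means that the $\pi^\circ_x$ are proportional, which is the product form because $\pi$ is continuous in $t$ and $\pi(0,x)=0$.

For the inequality, let $\theta=\xi_1-\xi_0$. Center $\xi_0+\pi\theta-\zeta$ first in $t$ and then in $x$. This cannot increase its norm, and it leaves $\theta\pi^\circ-\mathbb E(\theta\pi_X^\circ)$. Hence

$$\mathcal E^2\ge\mathbb E\{\theta^2(v+v_c)\}-\|\mathbb E(\theta\pi^\circ_X)\|^2 .$$

For a unit vector $\varphi$, the Cauchy–Schwarz inequality gives

$$\langle\mathbb E(\theta\pi_X^\circ),\varphi\rangle^2\le(1-\sigma^2)\,\mathbb E\{\theta^2(v+v_c)\}.$$

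Thus $\mathcal E^2\ge\sigma^2\|\theta\|^2/K$. Finally, $\|\xi_0-\zeta\|\le\mathcal E+\|\theta\|$ and $\|\xi_0-\zeta\|^2=\|\xi_0-\bar\zeta\|^2+\|\zeta-\bar\zeta\|^2$, which proves the bound. The argument is unchanged with $v_c$ replaced by zero. ∎

**Lemma 2 (Changing the Treated Share).** *Let $L(t,x)$ be bounded and uniformly Lipschitz in $t$. Let $\tilde h_0,\tilde h_1$ be bounded hazards. Define*

$$G=1-\pi+\pi e^L,\qquad\tilde\kappa_0=G\kappa_0,\qquad\tilde\kappa_1=Ge^{-L}\kappa_1,\qquad\tilde k_w=\tilde h_w+\tilde\kappa_w,$$

$$\tilde\gamma=\frac{e^L}G\Big[\gamma+\pi\big\{\partial_tL+(k_0-\tilde k_0)+(\tilde k_1-k_1)\big\}\Big].$$

*If $\tilde\gamma\ge0$, the model with rates $\tilde\gamma,\tilde h_w,\tilde\kappa_w,c$ has treated share $\tilde\pi=\pi e^L/G$ and the same $\mu_4$.*

**Proof:** We have $1-\tilde\pi=(1-\pi)/G$, so Equation 11 gives

$$\partial_t\tilde\pi=\frac{e^L}{G^2}\{\partial_t\pi+\pi(1-\pi)\partial_tL\}=(1-\tilde\pi)\{\tilde\gamma+\tilde\pi(\tilde k_0-\tilde k_1)\}.$$

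This is Equation 11 for the new model, and its solution is unique. Moreover, $(1-\tilde\pi)\tilde\kappa_0+\tilde\pi\tilde\kappa_1=(1-\pi)\kappa_0+\pi\kappa_1=\mu_4$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

**Theorem 1(a).** A second model with the same observed law has parameters $(\tilde\alpha,\tilde\lambda)$ that satisfy Equations 3 and 4 with the same $\mu_j$. Put $\xi_w=\tilde\alpha_w/\alpha_w$ and $\zeta=\tilde\lambda/\lambda$. The two equations become

$$\lambda\{(1-\pi)\xi_0+\pi\xi_1-\zeta\}=0,\qquad\lambda c\pi(1-\pi)(\xi_0-\xi_1)=0. \tag{12}$$

So $\mathcal E=0$, and by Lemma 1 the functions $\xi_0,\xi_1,\zeta$ equal one common constant. It is 1 because both baselines integrate to one. Then $\pi=\mu_1/h_1$ is determined too.

**Theorem 1(b).** Apply Lemma 2 with $e^L=1-\epsilon/q(x)$, so that $G=1-\epsilon p(t)$. Take $\tilde h_0=Gh_0$ and $\tilde h_1=Ge^{-L}h_1$. These have the form of Equation 1, with baseline proportional to $G\lambda$ and effect $\tau-L$.

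Since $e^L\le G\le1$, we have $\tilde k_0\le k_0$ and $\tilde k_1\ge k_1$. Hence $\tilde\gamma\ge e^L\gamma$, and Assumption 3 holds for some $M$. Substitution in Equation 2 shows that $\mu_0$ and $\mu_1$ are unchanged. So are $\mu_2$ and $\mu_3$, because $\pi=\tilde\pi=0$ wherever $c>0$. ∎

**Corollary 1(a).** Write $\theta=e^{\eta_0}-e^{\eta_1}$. Equation 11 becomes $\partial_t\pi=(1-\pi)(\gamma+\pi\lambda\theta)$. If $\theta$ is constant, then $\pi$ does not depend on $x$.

Conversely, the solution satisfies

$$\frac{\pi}{1-\pi}=\int_0^t\gamma(a)\exp\Big\{\int_a^t(\gamma+\lambda\theta)\Big\}da.$$

Let $t_0$ be the last time at which $\int_0^t\gamma=0$. Then $\pi(t,x)/\int_0^t\gamma\to1$ as $t\downarrow t_0$, for every $x$. A product form therefore has constant $q$. The differential equation then forces $\theta$ to be constant.

**Corollary 1(b).** The recorded death hazards are $\mu_0^*=\mu_0+(1-\varsigma)\mu_1$ and $\mu_1^*=\varsigma\mu_1$. They satisfy $\alpha_0\mu_0^*+\alpha_1^*\mu_1^*=\lambda$, where $\alpha_1^*=\alpha_0+(\alpha_1-\alpha_0)/\varsigma$.

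Suppose also $f_0\mu_0^*+f_1\mu_1^*=l$, with $f$ bounded and $\int l=1$. Then $f_0\mu_0+\{(1-\varsigma)f_0+\varsigma f_1\}\mu_1=l$. Lemma 1 with $\sigma_0$ gives $(f_0,f_1,l)=(\alpha_0,\alpha_1^*,\lambda)$. The sign of $\tau$ is that of $\alpha_0-\alpha_1^*$. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 1

**Theorem 2.** With $X'$ an independent copy of $X$, define the seminorm

$$|g|_*^2=\frac12\int_0^1\lambda(t)\,\mathbb E\big[R(t,X)R(t,X')\{g(t,X)-g(t,X')\}^2\big]dt,$$

and let $\langle\cdot,\cdot\rangle_*$ be its bilinear form. Up to factors $K$, $|g|_*$ equals $\|g-\mathbb Eg(\cdot,X)\|$. For $f\in\mathcal F$, put

$$\xi^f=(1-\pi)f_0/\alpha_0+\pi f_1/\alpha_1,$$

so that $f_0\mu_0+f_1\mu_1=\lambda\xi^f$.

*Moments.* Let $B=\Delta_11(U_2\ge U_1)$. Integrating over the death time and symmetrizing in the two covariates gives

$$\mathbb E\{Bf_{D_1}(X_1)g_{12}\}=\langle\xi^f,g\rangle_*.$$

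Since $(\mu_0+\mu_1)/\lambda\in[1/M,M]$, we also have

$$\frac2M|g|_*^2\le\mathbb E(Bg_{12}^2)\le2M|g|_*^2.$$

Thus $S_n$ is a U-statistic whose kernel is bounded by $K$ and has second moment at most $K|g|_*^2$. Its mean lies between $\langle\xi^f,g\rangle_*-|g|_*^2/4$ and $\langle\xi^f,g\rangle_*-|g|_*^2/(4M^2)$.

*Concentration.* We use Bernstein's inequality for U-statistics of order two (Hoeffding 1963, Section 5). For a kernel bounded by $K$ with second moment $V$, it bounds the deviation from the mean by a constant times $\sqrt{Vy/n}+Ky/n$, outside an event of probability $2e^{-y}$.

Take $y=\log(2|\mathcal F|^2|\Pi|/\delta)$. With probability at least $1-\delta$, every triple $(f,f',\rho)$ then has deviation at most $|g|_*^2/(8M^2)+Ky/n$. Completing the square in each direction gives

$$\frac12|\xi^f|_*^2-\frac12|\xi^f-g|_*^2-\frac{Ky}n\ \le\ S_n(f,f',\rho)\ \le\ 2M^2|\xi^f|_*^2+\frac{Ky}n. \tag{13}$$

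*Comparison with the best candidate.* Let $f^*$ attain $e^*=\min_f\|f-\alpha\|$. Since $\xi^\alpha=1$, we have $|\xi^{f^*}|_*\le Ke^*$. The upper bound in Equation 13 and the definition of $\hat f$ give

$$\max_{f',\rho}S_n(\hat f,f',\rho)\le K(e^{*2}+y/n).$$

Now take $f'=f^*$ and the $\rho$ in the hypothesis. The lower bound in Equation 13 yields

$$|\xi^{\hat f}|_*\le|\xi^{\hat f}-g|_*+K(e^*+\sqrt{y/n}). \tag{14}$$

Write $\xi_w=\hat f_w/\alpha_w$. Then $\xi^{\hat f}-g$ equals $(\pi-\rho)(\xi_1-\xi_0)$ plus a function of norm at most $Ke^*$. Lemma 1 with $\zeta=\mathbb E\xi^{\hat f}(\cdot,X)$ gives

$$\|\xi_0-\bar\zeta\|+\|\xi_1-\bar\zeta\|\le K|\xi^{\hat f}|_*/\sigma_0. \tag{15}$$

Consequently,

$$|\xi^{\hat f}-g|_*\le K\sigma_0^{-1}\sup|\rho-\pi|\,|\xi^{\hat f}|_*+Ke^*.$$

If the constant in the hypothesis is large enough, the first term is at most $|\xi^{\hat f}|_*/2$. Equation 14 then gives $|\xi^{\hat f}|_*\le K(e^*+\sqrt{y/n})$. Insert this in Equation 15. The theorem follows because $\eta_w-\hat\eta_w=\log\xi_w$, and $\xi_w$ and $\bar\zeta$ lie in $[M^{-2},M^2]$, where the logarithm is Lipschitz. ∎

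**Proposition 1(a).** The treated shares are uniformly Lipschitz in $t$ and equicontinuous in $x$. By the Arzelà–Ascoli theorem, they have a finite net $\Pi$ at the required resolution, independent of $n$. A Hölder ball has a uniform $\epsilon$-net of log cardinality $O(\epsilon^{-d/s})$ (Van der Vaart and Wellner 1996, Theorem 2.7.1). Apply Theorem 2 with $\epsilon=n^{-s/(2s+d)}$.

**Proposition 1(b).** A uniformly small change in $\eta_1$ changes $\pi$ by a uniformly small amount. Since $v\ge1/K$, it also changes $\sigma_0$ by a small amount. So Theorem 2, with $M$ enlarged, gives the upper bound throughout a small ball.

With dates, the Kullback–Leibler divergence between samples from two models that differ only in $\eta_1$ is

$$n\,\mathbb E\int_0^1R_1\{h_1\log(h_1/\tilde h_1)-h_1+\tilde h_1\}\,dt\le Kn\|\tilde\eta_1-\eta_1\|^2.$$

Perturb $\eta_1$ by disjoint smooth bumps of height $\epsilon k^{-s}$ on $k^d$ cubes, with $k\asymp n^{1/(2s+d)}$ and $\epsilon$ small. The Varshamov–Gilbert lemma supplies at least $2^{k^d/8}$ patterns whose pairwise distances are of order $\epsilon k^{-s}$. Their divergences are $O(\epsilon^2k^d)$. Fano's inequality gives the lower bound (Tsybakov 2009, Lemma 2.9 and Theorem 2.5).

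**Proposition 1(c).** We use a random partition, as in Robins and Ritov (1997). Take a model with no covariates, no censoring and $\inf\gamma>0$. Theorem 1(b) gives an observationally equivalent model with a different $\tau$, whose adoption rate is also bounded below.

In each model, write the adoption law as the average of two laws. Obtain them by adding $\pm\epsilon$ to the density on $(1/2,1]$ and compensating beyond time 1. The two resulting treated shares agree and are positive on $(0,1/2]$, and they differ afterward. They are therefore not proportional.

Split $[0,1]^d$ into $2k$ equal cells, and give the plus law to a random half and the minus law to the rest. Each resulting model has $\sigma_0>0$, with a value that depends on neither $k$ nor the assignment. Fix $n$ and let $k\to\infty$. The units fall in distinct cells with probability tending to one, and their signs become independent and fair. The averaged law of the sample thus converges in total variation to that of the original model with an independent uniform $X$. This limit is the same for both values of $\tau$, so for every $n$ the worst-case error is bounded away from zero. ∎

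## Appendix D: Proofs of Theorems 3 and 4

Constants may now depend on $z$ as well.

### Algebra of the score

For scalars $u_0,u_1,\ell$,

$$\sum_{j=0}^3\mu_j\phi_j^2=\mu_0u_0^2+\mu_1u_1^2+\pi(1-\pi)\{(c+H)\ell^2-2\ell(h_0u_0-h_1u_1)\}.$$

The $\ell$ of Section 5 minimizes this expression. Expanding the squares shows that the minimum is

$$\mu_0u_0^2+\mu_1u_1^2-(1-\omega)\frac{\pi(1-\pi)}H(h_0u_0-h_1u_1)^2=Q_\omega(u_0,u_1). \tag{16}$$

The martingales in Equation 10 are orthogonal, so $\mathbb E\psi\psi^\top=I_\omega$. Direct substitution gives three identities, which hold for fitted values as well as true ones:

$$(1-\pi)\phi_2+\pi\phi_3=0,\qquad h_1\phi_1-h_0\phi_0+c(\phi_3-\phi_2)=0,\qquad\mu_0\phi_0+\mu_1\phi_1=m_1z-mg. \tag{17}$$

The second implies $\sum_j\mu_j\phi_j\phi_j^\top=\mu_0\phi_0u_0^\top+\mu_1\phi_1u_1^\top$. Together with the third and Equation 9, this gives, for every additive $\chi$,

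$$\mathbb E\int R(\mu_0\phi_0+\mu_1\phi_1)\chi\,dt=0,\qquad\mathbb E\int R\mu_1\phi_1z^\top dt=I_\omega. \tag{18}$$

The function $g$ is bounded. Indeed, $Rm$ is bounded above and below, so the projection has $\|g\|\le K$. Normalize $\int g_1=0$, so that $\|g\|^2=\|g_1\|^2+\|g_2\|^2$. Equation 9 then bounds $|g_1|$ by $K(1+\|g_2\|)$ and $|g_2|$ by $K(1+\|g_1\|)$. The same argument applies to $\hat g$.

For nonsingularity, let $\bar u=(1-\pi)u_0+\pi u_1$. Since $(1-\pi)u_0^2+\pi u_1^2=\bar u^2+\pi(1-\pi)(u_1-u_0)^2$ and $\omega\ge c/K$,

$$KQ_\omega(u_0,u_1)\ge\bar u^2+\{c\pi(1-\pi)\}^2(u_1-u_0)^2.$$

Apply Lemma 1 with $\xi_0=-b^\top g_2$, $\xi_1=b^\top(z-g_2)$ and $\zeta=b^\top g_1$. It gives $b^\top I_\omega b\ge\sigma^2\|b^\top z\|^2/K$.

### Accuracy of the fitted quantities

Let $\varepsilon(x)^2=\sum_j\int(\hat\mu_j-\mu_j)^2dt$. By assumption $P_X\varepsilon^2=O_p(r_n^2)$. Markov's inequality, conditional on fold one, gives $\mathbb P'\varepsilon^2=O_p(r_n^2)$.

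Replacing $\hat\mu$ by $\mu$ changes $\mathcal L_x^{1/2}$ by at most $K\varepsilon(x)$, and with $\mu$ the loss vanishes at $(\alpha,\lambda)$. The loss with $\mu$, evaluated at $(\hat\alpha,\hat\lambda)$, therefore has $\mathbb P'$-average $O_p(r_n^2)$. Its residuals are the left sides of Equation 12, with $\xi_w=\hat\alpha_w/\alpha_w$ and $\zeta=\hat\lambda/\lambda$.

The value of $\sigma$ under $\mathbb P'$ converges to $\sigma$, by the law of large numbers in Hilbert–Schmidt norm. Lemma 1 under $\mathbb P'$ thus gives $\|\zeta-\bar\zeta\|=O_p(r_n)$. Since $\int\lambda\zeta=\int\lambda=1$, it follows that $\|\hat\lambda-\lambda\|=O_p(r_n)$.

For any $x$, comparing $\mathcal L_x(\hat\alpha(x),\hat\lambda)$ with $\mathcal L_x(\alpha(x),\hat\lambda)$ shows that

$$\big\|\xi_0(x)-1+\pi(\cdot,x)\{\xi_1(x)-\xi_0(x)\}\big\|_{L^2[0,1]}\le K\{\varepsilon(x)+\|\hat\lambda-\lambda\|\}.$$

Because $v(x)\ge1/K$, the same bound holds for $|\hat\alpha(x)-\alpha(x)|$. Hence $\tilde\beta-\beta=O_p(r_n)$. With probability tending to one, the fits in step 3 are bounded, and $\hat h_w$ and $\hat R$ are bounded away from zero. By Lipschitz continuity, these fits and $\hat m,\hat m_1$ have errors $O_p(r_n)$ under both $dt\otimes P_X$ and $dt\otimes\mathbb P'$.

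It remains to control $\hat g$. Work coordinatewise, normalize $\int\hat g_1=0$, and let primes refer to $dt\otimes\mathbb P'$. Put $\varrho=R(m_1z-mg)$. The fitted version of Equation 9 gives

$$\langle\hat R\hat m(\hat g-g),\hat g-g\rangle'=\langle\varrho,\hat g-g\rangle'+O_p(r_n)\|\hat g-g\|'.$$

By the first part of Equation 9, $\langle\varrho,\hat g-g\rangle'=\int(\hat g_1-g_1)\,\mathbb P'\varrho\,dt$. By the second part, $\mathbb P'\varrho$ has mean zero at each $t$, so its norm is $O_p(n^{-1/2})$. Therefore $\|\hat g_1-g_1\|\le\|\hat g-g\|'=O_p(r_n)$. The equation defining $\hat g_2(x)$ now gives $\|\hat g_2-g_2\|=O_p(r_n)$.

Thus the $\hat\phi_j$ are bounded with probability tending to one, and $\|\hat\phi_j-\phi_j\|=O_p(r_n)$. Since exits before time 1 have bounded conditional densities, $\|\hat\psi-\psi\|_{L^2(P)}=O_p(r_n)$.

### Expansion of the estimator

Conditionally on the first two folds,

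$$P\hat\psi=\mathbb E\int R\sum_{j=0}^3\hat\phi_j(\mu_j-\check\mu_j)\,dt.$$

Expand Equation 2 around the fitted values. The terms linear in $c-\hat c$ and in $\pi-\hat\pi$ vanish by the first two identities in Equation 17. Products of two errors contribute $O_p(r_n^2)$.

The function $\chi=\log(h_0/\hat h_0)$ is additive, and $\log(h_1/\hat h_1)=\chi+z^\top(\beta-\tilde\beta)$. Hence

$$\begin{aligned}P\hat\psi&=\mathbb E\int R\big\{(\check\mu_0\hat\phi_0+\check\mu_1\hat\phi_1)\chi+\check\mu_1\hat\phi_1z^\top(\beta-\tilde\beta)\big\}dt+O_p(r_n^2)\\&=I_\omega(\beta-\tilde\beta)+O_p(r_n^2).\end{aligned} \tag{19}$$

The second line replaces the fitted coefficients by the true ones, at a cost $O_p(r_n^2)$, and uses Equation 18.

Chebyshev's inequality on fold three gives $(\mathbb P''-P)(\hat\psi-\psi)=O_p(r_nn^{-1/2})$ and $\hat I=I_\omega+O_p(r_n)$. Since $r_n\ge n^{-1/2}$,

$$\tilde\beta+\hat I^{-1}\mathbb P''\hat\psi-\beta=I_\omega^{-1}\mathbb P''\psi+O_p(r_n^2).$$

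Averaging over the rotations proves the expansion in Theorem 3. The central limit theorem gives asymptotic normality.

### Efficiency

Suppose $\inf\gamma>0$, and fix $b$. Smoothing $b^\top\ell$ in time gives bounded functions $\ell^*$, each uniformly Lipschitz in $t$, that approach $b^\top\ell$ in norm. Apply Lemma 2 with

$$L=\epsilon\ell^*,\qquad\tilde h_w=h_w\exp(\epsilon b^\top u_w).$$

Then $\tilde\gamma=\gamma+O(\epsilon)>0$ for small $|\epsilon|$. Because $g$ is additive, this is a submodel of Equation 1 with parameter $\beta+\epsilon b$.

The observable hazards change by bounded factors that are smooth in $\epsilon$, so the submodel is differentiable in quadratic mean. Its score is $b^\top\psi$ with $\ell^*$ in place of $b^\top\ell$. Therefore $b^\top\psi$ lies in the closure of the tangent space.

Now repeat the calculation of Equation 19, with the true values in the role of the fits and a smooth submodel $P_\epsilon$ in the role of the truth. It gives $P_\epsilon\psi=I_\omega(\beta_\epsilon-\beta)+O(\epsilon^2)$, so $I_\omega^{-1}\psi$ is a gradient of $\beta$. A gradient in the closed tangent space is the efficient influence function, and its variance bounds that of every regular estimator (Van der Vaart 1998, Section 25.3). This completes the proof of Theorem 3. ∎

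### Proof of Theorem 4

(a) Equation 16 shows that $Q_0\le Q_1$. Since $Q_\omega=\omega Q_1+(1-\omega)Q_0$,

$$\underline\omega Q_1+(1-\underline\omega)Q_0\le Q_\omega\le Q_1.$$

Minimize over $g$, and use that the minimum of a sum is at least the sum of the minima. This proves the matrix inequalities, and shows that $I_1$ is nonsingular.

For dated data, take the minimizer $g$ for $\omega=1$. Perturb $h_w$ to $h_w\exp(\epsilon b^\top u_w)$ and hold all other rates fixed. This submodel has parameter $\beta+\epsilon b$ and Fisher information $b^\top I_1b$. For any vector $e$, the choice $b=I_1^{-1}e$ gives the information bound $e^\top I_1^{-1}e$ for regular estimators of $e^\top\beta$.

(b) If $\beta=0$, then $H=h_0=h_1$, and

$$Q_\omega(-g,b^\top z-g)=h_0\big\{(\pi b^\top z-g)^2+\omega\pi(1-\pi)(b^\top z)^2\big\}.$$

Only the first term involves $g$, and it does not involve $\omega$. Both identities follow from Equation 8. ∎
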